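\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title[The Bickel-Rosenblatt test with a long season]{How long can the season be? The Bickel-Rosenblatt test for the residuals of seasonally integrated processes}
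\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Bickel-Rosenblatt test for the noise density of the process $X_t=X_{t-s}+\veps_t$, fitted as an autoregression of order $s$, when the season $s$ grows with the number $m$ of observed cycles. The noise density is assumed smooth and rapidly decreasing, and $m$ is at least a small power of the sample size. We prove that the residual density estimator always fluctuates as in the i.i.d.\ case, and we find exactly when its mean spoils the test. With bandwidth $h$, the level is asymptotically correct if and only if $s\sqrt h=o(m)$. At the threshold the limit is a shifted Gaussian distribution, in which each unit root counts for $\gamma\approx1.059$ degrees of freedom. Estimating the scale of the noise leaves this threshold unchanged for every density except the Gaussian one. For the normality test the condition becomes $s\sqrt h=o(m^3)$. This second threshold is also sharp, and it arises because the variance of the residuals drifts along the sample.
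\end{abstract}

\maketitle

\section{Introduction and Motivations}

A goodness-of-fit test computed on residuals treats them as a sample of the noise. For the statistic of Bickel and Rosenblatt \cite{BR}, this was justified by Lee and Na \cite{LN} for first-order autoregressions without unit root (see also Bachmann and Dette \cite{BD}). Lagnoux, Nguyen and Pro\"ia \cite{LNP} then treated stable and purely explosive autoregressions of any fixed order. They also considered the seasonally integrated process, whose characteristic roots are the $s$-th roots of unity, and they pointed out a compensation produced by the unit roots other than $1$.

The season is fixed in \cite{LNP}. Yet in this model $s$ is both the number of unit roots and the number of estimated coefficients, and it often exceeds the number $m$ of observed cycles: thirty years of daily data give $s=365$ and $m=30$. We therefore ask whether the compensation survives when the unit roots fill the circle. \emph{How many cycles must be observed, for a season of length $s$, if the test is to keep its level?} With $h$ the bandwidth, the answer is $m\gg s\sqrt h$ in general, and $m^3\gg s\sqrt h$ for a normality test with estimated variance. Both conditions are necessary and sufficient, and we obtain the limiting distributions at the two thresholds.

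The closest results concern linear regression with $p$ exogenous regressors. Portnoy \cite{Po} and Mammen \cite{Ma} showed that the residual empirical distribution has a bias of order $p/n$, which matters once $p^2/n$ does not vanish. The function $g$ of Theorem \ref{ThmKnown} is the density version of their bias for least squares. Conditions under which the bias can be ignored are studied by Chen and Lockhart \cite{CL}, and specification tests with many parameters by Tan, Guo and Zhu \cite{TGZ}. For autoregressions, Lee and Wei \cite{LW} let the order grow in the stationary case, but keep it fixed in the unstable one. We know of no earlier limit theorem for a residual goodness-of-fit statistic with a growing number of unit roots.

Section \ref{SecMain} contains the limit theorems and Section \ref{SecTest} their consequences for the test. Appendix \ref{AppA} describes the least-squares fit, and Appendix \ref{AppB} proves the main results.

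\medskip

Let $n=ms$ with $m,s$ integers, and let
\begin{equation}\label{AR}
X_t=X_{t-s}+\veps_t\quad(1\le t\le n),\qquad X_{1-s}=\dots=X_0=0,
\end{equation}
where the $\veps_t$ are i.i.d.\ with density $f$, mean zero and variance $\sigma^2$. As in \cite{LNP}, the residuals $\widehat\veps_t$ come from the least-squares regression of $X_t$ on $X_{t-1},\dots,X_{t-s}$. Limits are taken along any sequence of pairs $(s,m)$ with $n\to\infty$. Given a kernel $\K$, a bandwidth $h$ and a weight $a$, put $\K_h=h^{-1}\K(\cdot/h)$, $\|\psi\|_a^2=\int\psi^2a$, and
\[
\widehat f_n=\frac1n\sum_{t=1}^n\K_h(\cdot-\widehat\veps_t),\qquad
\widehat T_n=nh\,\|\widehat f_n-\K_h*f\|_a^2 .
\]
For an i.i.d.\ sample, the analogue of $(\widehat T_n-\mu(f))/\sqrt h$ converges to $\cN(0,\tau^2)$ \cite{BR}, where
\[
\mu(f)=\int fa\int\K^2,\qquad
\tau^2=\tau^2(f)=2\int f^2a^2\int\Big(\int\K(x)\K(x+w)\,\dd x\Big)^2\dd w .
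\]
If the scale of the noise is unknown, let $\widehat\sigma^2=n^{-1}\sum_t\widehat\veps_t^{\,2}$, let $f_{\widehat\sigma}(x)=(\sigma/\widehat\sigma)f(\sigma x/\widehat\sigma)$ be the density of the hypothesized shape with variance $\widehat\sigma^2$, and set
\[
\check T_n=nh\,\|\widehat f_n-\K_h*f_{\widehat\sigma}\|_a^2 .
\]

\medskip
\textbf{Notation.} For vectors, $\|\cdot\|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $(e_t)$ is the canonical basis. We write $\cS$ for the Schwartz space and $\cF\psi(\xi)=\int e^{\ii\xi x}\psi(x)\,\dd x$. A sequence is \emph{negligible} if it is $O(n^{-D})$ for every $D$. Following \cite{EKY}, $U\prec c_n$, or $U=O_\prec(c_n)$, means that $\PP(|U|>n^\epsilon c_n)$ is negligible for every $\epsilon>0$, uniformly in the indices on which $U$ depends. If each moment of $U$ is bounded by a power of $n$, and $c_n\ge n^{-C}$, this is equivalent to $\|U\|_{L^p}\prec c_n$ for all $p$.

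\section{The Bickel-Rosenblatt statistic for a long season}\label{SecMain}

\subsection{Assumptions}
The following conditions are in force throughout.
\begin{itemize}
\item[(H0)] The density $f$ belongs to $\cS$.
\item[(H1)] The kernel $\K$ is a probability density of bounded variation with a finite second moment. The weight $a$ is bounded, measurable and nonnegative, and $\tau^2>0$.
\item[(H2)] The bandwidth is $h=h_0n^{-\kappa}$ with $0<\kappa<1$.
\item[(H3)] For some $\eta>0$, we have $m\ge n^\eta$.
\end{itemize}
One more condition is used only to keep the classical centering term.
\begin{itemize}
\item[(H4)] Either $\kappa<2/3$ or $a$ is constant.
\end{itemize}

\subsection{Asymptotic behaviors}
Let $B$ be a complex Brownian motion with $\E|B(u)|^2=u$, and put
\[
A=\int_0^1|B|^2,\qquad \vartheta=\frac1A\int_0^1\overline B\,\dd B,\qquad \gamma=\E\big[A|\vartheta|^2\big].
\]
The variable $\vartheta$ is the limit of the normalized least-squares error at one complex unit root \cite{CW}. We check in Section \ref{SecGamma} that, with $\mathsf G$ denoting Catalan's constant,
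\begin{equation}\label{Gamma}
\gamma=\mathsf G-\frac12+\int_0^\infty\frac{\sinh^2\rho}{\rho\cosh^3\rho}\,\dd\rho\approx1.059 .
\end{equation}
We also define
\[
v(u)=\E\Big[\frac2A\Big(|B(u)|^2-\operatorname{Re}\Big\{\vartheta B(u)\int_u^1\overline B\Big\}\Big)-|\vartheta B(u)|^2\Big],
\qquad V=\int_0^1(v(u)-\gamma)^2\,\dd u .
\]
The function $v$ is continuous and $v(0)=0$, so $V>0$.

\begin{thm}[Fluctuations]\label{ThmFluct}
As $n$ tends to infinity,
\[
\cZ_n=\frac{nh\,\|\widehat f_n-\E\widehat f_n\|_a^2-\mu(\E\widehat f_n)}{\sqrt h}\cvgl\cN(0,\tau^2).
\]
\end{thm}
\begin{proof} See Section \ref{SecFluct}. \end{proof}

So the season can disturb the test only through $\E\widehat f_n$. The size of the disturbance is governed by
\[
\lambda_n=\frac{s\sqrt h}{m}\qquad\text{and}\qquad\lambda_n^*=\frac{s\sqrt h}{m^3}.
\]

\begin{thm}[Known scale]\label{ThmKnown}
Assume \textup{(H4)} and let $g=(xf)'+\frac{\sigma^2}2f''$. Then
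\[
\frac{\widehat T_n-\mu(f)}{\sqrt h}=\cZ_n+\lambda_n\,\gamma^2\|g\|_a^2+o_\PP(1+\lambda_n).
\]
\end{thm}
\begin{proof} See Sections \ref{SecMean} and \ref{SecEnd}. \end{proof}

\begin{thm}[Estimated scale]\label{ThmScale}
Assume \textup{(H4)} and let $\check g=\frac12(xf+\sigma^2f')'$. Then
\[
\frac{\check T_n-\mu(f_{\widehat\sigma})}{\sqrt h}=\cZ_n+\lambda_n\,\gamma^2\|\check g\|_a^2+o_\PP(1+\lambda_n).
\]
The function $\check g$ vanishes identically if and only if $f$ is Gaussian, and in that case
\[
\frac{\check T_n-\mu(f_{\widehat\sigma})}{\sqrt h}=\cZ_n+\lambda_n^*\,\frac{V^2\sigma^8}{64}\,\|f^{(4)}\|_a^2+o_\PP(1+\lambda_n^*).
\]
\end{thm}
\begin{proof} See Sections \ref{SecMean}--\ref{SecEnd}. \end{proof}

\begin{rem}\label{RemUns}
If $\int x\K(x)\,\dd x=0$ and $\kappa>2/9$, both theorems also hold for the unsmoothed statistics $nh\|\widehat f_n-f\|_a^2$ and $nh\|\widehat f_n-f_{\widehat\sigma}\|_a^2$ (see Section \ref{SecEnd}).
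\end{rem}

\begin{rem}[Origin of the two thresholds]
The compensation persists at first order: the average of $\veps_t-\widehat\veps_t$ is $O_\prec(n^{-1/2})$ however many unit roots there are. It fails at second order, where each root removes on average $\gamma\sigma^2$ from the residual sum of squares, against $\sigma^2$ for an exogenous regressor. This gives the first threshold. For a Gaussian noise, the $t$-th residual is nearly Gaussian with variance about $\sigma^2(1-v(t/n)/m)$. The estimator $\widehat\sigma$ corrects the average of this profile but not its variation. The pooled residuals thus follow a scale mixture with excess kurtosis about $3V/m^2$, which gives the second threshold.
\end{rem}

\begin{rem}[Comparison with \cite{LNP}]
For fixed $s$, $\kappa<1/4$ and $\int\K'=0$, Proposition 2.5 of \cite{LNP} shows that $(\widehat T_n-\mu(f))/\sqrt h$ is bounded in probability, under weaker conditions on the noise than (H0). It also announces a non-Gaussian limit, at another rate, when $\int\K'\neq0$. Under (H0), Theorem \ref{ThmKnown} excludes that limit. A kernel with $\int\K'\ne0$ has a jump, and the Taylor expansion used in \cite{LNP} is not valid across it.
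\end{rem}

\section{Consequences for the goodness-of-fit test}\label{SecTest}

Let $\Phi$ be the standard Gaussian distribution function and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The \emph{simple test} of the hypothesis that the noise has density $f$ rejects when $\widehat T_n>\mu(f)+u_{1-\alpha}\tau(f)\sqrt h$. The \emph{composite test}, for the same hypothesis up to scale, rejects when $\check T_n>\mu(f_{\widehat\sigma})+u_{1-\alpha}\tau(f_{\widehat\sigma})\sqrt h$.

\begin{prop}[Longest admissible season]\label{PropTest}
Assume \textup{(H4)} and $a>0$ almost everywhere. Under the null hypothesis, the probability of rejection tends to $\alpha$ if and only if
\begin{itemize}
\item $s=o(n^{1/2}h^{-1/4})$, for the simple test;
\item $s=o(n^{1/2}h^{-1/4})$, for the composite test with $f$ not Gaussian;
\item $s=o(n^{3/4}h^{-1/8})$, for the composite test with $f$ Gaussian.
\end{itemize}
More precisely, let $\Delta_n$ be the deterministic shift in the relevant expansion of Theorem \ref{ThmKnown} or \ref{ThmScale}. If $\Delta_n\to\Delta\in[0,\infty]$, the probability of rejection tends to $1-\Phi(u_{1-\alpha}-\Delta/\tau)$.
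\end{prop}

\begin{proof}
We have $\lambda_n=s^2\sqrt h/n$ and $\lambda_n^*=s^4\sqrt h/n^3$. The constants that multiply them are positive. Indeed $g\equiv0$ would force $f$ to be Gaussian with variance $\sigma^2/2$, while $\check g\not\equiv0$ if $f$ is not Gaussian, and $V>0$. Since $\widehat\sigma\to\sigma$ in probability by \eqref{Sigma}, the last assertion follows from the theorems. The equivalences follow by taking subsequences.
\end{proof}

For $h=n^{-1/4}$, the two critical seasons are $n^{9/16}$ and $n^{25/32}$. Beyond them a true null hypothesis is rejected with probability tending to one. When $f$ is Gaussian the positivity of $a$ is not needed, so the compactly supported weight used in \cite{LNP} is covered. Theorem \ref{ThmFluct} also indicates a remedy for the simple test. Under \eqref{AR} and the null hypothesis, $\E\widehat f_n$ is a known function, and centering at it gives the correct level on the whole range (H3).

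These results are asymptotic and we report no simulations. We do not treat a bounded number of cycles, nonzero initial values, or noises that are heavy-tailed or not smooth.

\appendix

\section{Intermediate results}\label{AppA}

\subsection{Behavior of the process}
We use the decomposition by roots of Chan and Wei \cite{CW}, familiar in the seasonal setting from \cite{HEGY}. For $j\in\mathbb Z/s\mathbb Z$, let $\omega_j=e^{2\pi\ii j/s}$. For $x\in\C^n$, define the polynomials
\[
Y_j(t)=\sum_{r<t}\omega_j^{t-r}x_r,\qquad b_j=\sum_{t=1}^nY_{-j}(t)\,x_t,\qquad G_{jl}=\sum_{t=1}^nY_{-j}(t)\,Y_l(t),
\]
and let $Z=Z(x)$ be the $n\times s$ matrix $(Y_j(t))$. For real $x$, we have $b=Z^*x$ and $G=Z^*Z$. Unless another point is specified, functions of $x$ are evaluated at $\veps=(\veps_1,\dots,\veps_n)$. Then $Y_j(t)=\sum_{i=1}^s\omega_j^iX_{t-i}$, so that
\[
\widehat\veps=\veps-ZG^{-1}b .
\]
Moreover $Y_j(t)=\omega_j^tW_j(t-1)$, where $W_j(t)=\sum_{r\le t}\overline\omega_j^{\,r}\veps_r$.

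Put $\varrho=n^{-10}$. For $L\ge1$, let $\Omega_L$ be the set of $x\in\R^n$ such that
\[
\max_{t\le n}\,\sup_{|z|=1}\Big|\sum_{r\le t}x_rz^r\Big|\le L\sqrt n,\qquad \max_j|b_j|\le Ln,\qquad\min_jG_{jj}\ge n^2/L .
\]

\begin{lem}\label{LemGood}
The variables $W_j(t)/\sqrt n$, $b_j/n$ and $n^2/(G_{jj}+\varrho)$ are bounded in every $L^p$, uniformly in $n,j,t$. For $L=n^\epsilon$, $\PP(\veps\notin\Omega_L)$ is negligible. Both facts remain true if any of the $\veps_t$ are replaced by independent $\cN(0,\sigma^2)$ variables. Finally, for any sequence $j=j_n\notin\{0,s/2\}$,
\begin{equation}\label{FCLT}
\Big(\frac{W_j(\lfloor n\,\cdot\rfloor)}{\sigma\sqrt n},\ \frac{G_{jj}}{\sigma^2n^2},\ \frac{b_j}{\sigma^2n}\Big)\cvgl(B,\,A,\,A\vartheta).
\end{equation}
\end{lem}

\begin{proof}
The upper bounds follow from Burkholder's inequality. By Bernstein's inequality, the supremum over $z$ is at most twice a maximum over $O(n)$ points.

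For the lower bound, write $G_{jj}=\sum_{t<n}|W_j(t)|^2$ and extract $k\le n/2$ consecutive blocks of length $\ell=\lfloor(n-1)/k\rfloor$. Conditionally on the past, the sum over one block has mean $\ell|w|^2+\sigma^2\ell(\ell+1)/2$, where $w$ is the value of $W_j$ just before the block. Its conditional $L^2$ norm is at most a constant times this mean. By the Paley-Zygmund inequality it exceeds $\sigma^2\ell^2/4$ with conditional probability at least $c>0$. Hence $\PP(G_{jj}<\sigma^2\ell^2/4)\le(1-c)^k$. Together with $n^2/(G_{jj}+\varrho)\le n^{12}$, this gives the remaining bounds.

If $j\notin\{0,s/2\}$, then $|\sum_{r\le t}\omega_j^{2r}|\le s=o(n)$. The invariance principle therefore gives the limit $B$, and that of $G_{jj}$ follows. Next, $b_j=\sum_t\overline{W_j(t-1)}\,(W_j(t)-W_j(t-1))$. When $L^2$-bounded martingales converge weakly to a Brownian motion, their iterated integrals converge jointly with them \cite[Thm.~2.2]{KP}. This proves \eqref{FCLT}.
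\end{proof}

For $x\in\C^n$, let $[x]=\sup_{|z|=1}|\sum_tx_tz^t|$. For $\beta\in\C^s$, the vector $Z(x)\beta$ is the truncated convolution of $x$ with the filter
\[
\Pi\beta=\Big(\sum_j\beta_j\omega_j^k\Big)_{1\le k<n}.
\]
By Parseval's identity, $\|\Pi\beta\|\le\sqrt n\|\beta\|$. Also
\[
[\Pi\beta]\le|\beta|_\infty\sup_{|z|=1}\sum_j\min\Big(n,\frac2{|1-\omega_jz|}\Big)\le C(n+s\log n)|\beta|_\infty\le Cn|\beta|_\infty .
\]
Truncating a trigonometric polynomial multiplies its supremum norm by at most $C\log n$. Consequently, for $x,x'\in\C^n$,
\begin{equation}\label{Conv}
\begin{aligned}
\|Z(x)\beta\|&\le\sqrt n\,[x]\,\|\beta\|,&\qquad\|Z(x)\beta\|&\le Cn\,|\beta|_\infty\|x\|,\\
\|Z(x)^*x'\|&\le\sqrt n\,\|x\|\,[x'],&\qquad[Z(x)\beta]&\le Cn\log n\,|\beta|_\infty[x].
\end{aligned}
\end{equation}

\subsection{Behavior of the least-squares fit}
To work with smooth functions we add a tiny ridge penalty, and set
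\[
M=(G+\varrho I)^{-1},\qquad\beta=Mb,\qquad y=Z\beta,\qquad R=x-y .
\]
We shall compare these with the diagonal approximations $\beta^d_j=b_j/(G_{jj}+\varrho)$ and $y^d=Z\beta^d$. On $\R^n$, the maps $y$ and $y^d$ are real, smooth and odd. Each of their derivatives is bounded by a power of $n(1+\|x\|)$, so bounds in the sense of $\prec$ pass to moments.

The next lemma is the quantitative form of the compensation between distinct roots.

\begin{lem}\label{LemDisc}
Fix $k$, and let $L\to\infty$ with $L\le2m^{1/10}$. Let $x\in\Omega_L$, and let $x'$ be obtained by adding complex numbers of modulus at most $\sqrt nL^{-3}$ to $k$ coordinates of $x$. For large $n$, at the point $x'$,
\[
\|M\|_{\infty\to\infty}\le\frac{CL}{n^2},\qquad|\beta|_\infty\le\frac{CL^2}n,\qquad|y|_\infty\le\frac{CL^3\sqrt n}m,\qquad\|y\|\le CL^3\sqrt s .
\]
The differences $\beta-\beta^d$ and $y-y^d$ obey the bounds of $\beta$ and $y$ multiplied by $L^3\log n/m$. If $x'$ is real, then $x'\in\Omega_{2L}$.
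\end{lem}

\begin{proof}
The perturbation changes the partial sums by $O(\sqrt nL^{-3})$, each $b_j$ by $O(nL^{-2})$ and each $G_{jj}$ by $O(n^2L^{-2})$. So $x'$ satisfies the inequalities defining $\Omega_{2L}$, with $\operatorname{Re}G_{jj}$ in place of $G_{jj}$. In particular $\|x'\|^2\le[x']^2\le4L^2n$.

We have $Y_j(t+1)=\omega_j(Y_j(t)+x'_t)$. Multiplying the recursions of $Y_{-j}$ and $Y_l$, and summing over $t$, gives
\[
(1-\omega_{l-j})\,G_{jl}=\omega_{l-j}\Big(b_j+b_{-l}+\sum_t(x'_t)^2\Big)-Y_{-j}(n+1)\,Y_l(n+1).
\]
The right-hand side is $O(L^2n)$, whence
\[
\sum_{l\ne j}|G_{jl}|\le CL^2ns\log n=o(n^2/L).
\]
Thus $G+\varrho I$ is diagonally dominant, which bounds $M$ and $\beta$. The identity $(G_{jj}+\varrho)(\beta_j-\beta_j^d)=-\sum_{l\neq j}G_{jl}\beta_l$ bounds $\beta-\beta^d$. The bounds on $y$ and $y-y^d$ follow from $|Y_j(t)|\le2L\sqrt n$ and the first inequality in \eqref{Conv}.
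\end{proof}

The map $y$ is analytic on this polydisc. By Cauchy's estimates, on the polydisc of half the radius and for any multi-index $\alpha$ in the $k$ coordinates,
\begin{equation}\label{Cauchy}
|\partial^\alpha y_t|\le C_\alpha\frac{L^3\sqrt n}{m}\Big(\frac{L^3}{\sqrt n}\Big)^{|\alpha|}.
\end{equation}
The same argument applies to $\|y\|$ and to $y-y^d$. Hence, for each $p\geq0$, at the points $\veps+\zeta e_r$ and simultaneously for all $|\zeta|\le n^{1/4}$,
\begin{equation}\label{Deriv}
|\partial_r^py_t|\prec\frac{n^{(1-p)/2}}m,\qquad\|\partial_r^py\|\prec\frac{\sqrt s}{n^{p/2}},\qquad|\partial_r(y_t-y^d_t)|\prec\frac1{m^2},\qquad\|y-y^d\|\prec\frac{\sqrt s}m .
\end{equation}

At real points $G$ is Hermitian, so diagonal dominance gives $\|M\|_{\rm op}\le\|G^{-1}\|_{\rm op}\prec n^{-2}$. Since $\|Z\|_{\rm op}\prec n$, we get
\[
\|\widehat\veps-R\|=\varrho\,\|ZG^{-1}\beta\|\prec n^{-10}.
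\]
As $\K$ has bounded variation, replacing $\widehat\veps$ by $R$ changes $\widehat f_n$ and $\E\widehat f_n$ by $O_\prec(n^{-4})$ in $L^1(\R)$ and in $L^2(\R)$. It changes $\widehat\sigma^2$ by $O_\prec(n^{-10})$. \emph{From now on, all the statistics are built on $R$.}

\begin{lem}\label{LemGrad}
We have $\|\nabla R\|_{\rm op}\prec1$, $\|\nabla y_t\|\prec m^{-1/2}$ and $\|\nabla^2R_t\|_{\rm op}\prec n^{-1/2}$.
\end{lem}

\begin{proof}
Let $w=MZ^*e_t$ and $Q=e_t-Zw$, so that $Z^*R=\varrho\beta$ and $Z^*Q=\varrho w$. Lemma \ref{LemDisc} and \eqref{Conv} give
\[
|\beta|_\infty\prec n^{-1},\qquad|w|_\infty\prec n^{-3/2},\qquad[R]\prec\sqrt n,\qquad[Q]\prec1 .
\]
A dot denotes the derivative along a real unit vector $\nu$, so $\dot Z=Z(\nu)$. The bounds below hold simultaneously for all $\nu$. By \eqref{Conv},
\[
\|\dot Z\beta\|\prec1,\qquad\|\dot Zw\|\prec n^{-1/2},\qquad\|\dot Z^*R\|\prec n,\qquad\|\dot Z^*Q\|\prec\sqrt n .
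\]
Differentiating the two normal equations yields
\[
\dot\beta=M\big(\dot Z^*R+Z^*(\nu-\dot Z\beta)\big),\qquad\dot w=M\big(\dot Z^*Q-Z^*\dot Zw\big).
\]
Hence $\|\dot\beta\|\prec n^{-1}$ and $\|\dot w\|\prec n^{-3/2}$. It follows that $\dot R=\nu-\dot Z\beta-Z\dot\beta$ has norm $\prec1$, which is the first claim, and that $\|\dot Q\|\prec n^{-1/2}$. Next,
\[
|\dot y_t|\le\|\Pi\beta\|+\|Z^*e_t\|\,\|\dot\beta\|\prec\sqrt{s/n}=m^{-1/2}.
\]
Finally $\dot R_t=\langle Q,\nu-\dot Z\beta\rangle-\langle\dot Zw,R\rangle$, and therefore
\[
\ddot R_t=\langle\dot Q,\nu-\dot Z\beta\rangle-\langle\dot Z^*Q,\dot\beta\rangle-\langle\dot w,\dot Z^*R\rangle-\langle\dot Zw,\dot R\rangle .
\]
Each of the four terms is $O_\prec(n^{-1/2})$.
\end{proof}

\begin{lem}\label{LemConc}
We have $y_t\prec m^{-1/2}$ and $\widehat\sigma^2-\E\widehat\sigma^2\prec n^{-1/2}$. Moreover $\operatorname{Var}\sum_t\phi(R_t)\prec n$, uniformly over the functions $\phi$ with $|\phi'|,|\phi''|\le1$.
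\end{lem}

\begin{proof}
For a function $F$ of $\veps$, let $F^{(r)}$ be its value after resampling $\veps_r$. By \cite[Thm.~2]{BBLM}, for $p\ge2$,
\[
\|F-\E F\|_{L^p}\le C_p\,\Big\|\Big(\sum_r(F-F^{(r)})^2\Big)^{1/2}\Big\|_{L^p}.
\]
By Taylor's formula, $F-\E F\prec c_n$ as soon as $\|\nabla F\|\prec c_n$ and $\sup_{|\zeta|\le n^{1/4}}|\partial_r^2F(\veps+\zeta e_r)|\prec c_n/\sqrt n$.

For $F=y_t$, this holds with $c_n=m^{-1/2}$ by Lemma \ref{LemGrad} and \eqref{Deriv}. For $F=\sum_t\phi(R_t)$ and for $F=\|R\|^2$, it holds with $c_n=\sqrt n$. Indeed $\|\nabla F\|\prec\sqrt n$ by Lemma \ref{LemGrad}, and $\partial_r^2F$ is controlled by $\|\partial_rR\|^2+\sqrt n\,\|\partial_r^2y\|\prec1$.

It remains to bound $\E y_t$. Following Lindeberg, replace the $\veps_r$ one at a time by $\cN(0,\sigma^2)$ variables. The bounds \eqref{Deriv} hold for all the intermediate sequences, so with $p=3$ each replacement changes the expectation by $O_\prec(1/(mn))$. For a Gaussian noise the expectation is zero, because $y$ is odd. Thus $\E y_t\prec1/m$.
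\end{proof}

\begin{lem}\label{LemDens}
Fix $k$. For distinct indices $\mathbf t=(t_1,\dots,t_k)$, the law of $(R_{t_1},\dots,R_{t_k})$ is at negligible total variation distance from a probability density $f_{\mathbf t}$ which tends to $f^{\otimes k}$ in $\cS(\R^k)$. Both statements are uniform in $\mathbf t$.
\end{lem}

\begin{proof}
Take $L=n^{\eta/10}$. Let $\veps^\circ$ be $\veps$ with the coordinates $t_1,\dots,t_k$ set to zero. For $x\in\R^k$, let $\mathsf y(x)$ be the value of $(y_{t_1},\dots,y_{t_k})$ when $x$ is inserted in these coordinates. The event
\[
\mathcal E=\{\veps^\circ\in\Omega_{2L},\ \|\mathsf y(0)\|\le m^{-1/4}\}
\]
depends only on $\veps^\circ$. Its complement has negligible probability, by Lemmas \ref{LemGood}, \ref{LemDisc} and \ref{LemConc} and by \eqref{Cauchy}.

Let $\iota$ be smooth, equal to $1$ on $[-1,1]^k$ and supported in $[-2,2]^k$, and put
\[
\Psi(x)=x-\mathsf y(0)-\iota(x/L)\big(\mathsf y(x)-\mathsf y(0)\big).
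\]
On $\mathcal E$, \eqref{Cauchy} shows that $\Psi-\mathrm{id}$ and each of its derivatives are $O(m^{-1/4}+L^7/m)=O(m^{-1/4})$ on $\R^k$. So $\Psi$ is a diffeomorphism, and the image of $f^{\otimes k}$ under $\Psi$ is within $O(m^{-1/4})$ of $f^{\otimes k}$ in every Schwartz seminorm. Off $\mathcal E$, redefine $\Psi$ as the identity. Except with negligible probability, $(R_{t_1},\dots,R_{t_k})=\Psi(\veps_{t_1},\dots,\veps_{t_k})$. We take for $f_{\mathbf t}$ the average of the image density over $\veps^\circ$.
\end{proof}

Fix an even $\chi\in\cS$ whose Fourier transform has compact support and equals $1$ near $0$. For $\Lambda=n^\epsilon$, put $\chi_\Lambda=\Lambda\chi(\Lambda\,\cdot)$, and let $*_i$ denote convolution in the $i$-th variable. All moments of $\chi$ of positive order vanish, so $\|f_{\mathbf t}-\chi_\Lambda*_if_{\mathbf t}\|_{1}=O(\Lambda^{-D})$ for every $D$. Hence, for bounded $F$ on $\R^k$ and every $D$,
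\begin{equation}\label{High}
\E\big[(F-\chi_\Lambda*_iF)(R_{t_1},\dots,R_{t_k})\big]=O(n^{-D}\|F\|_\infty).
\end{equation}

\begin{lem}\label{LemVar}
Uniformly over measurable $\phi$ with $|\phi|\le1$, we have $\operatorname{Var}\sum_t\phi(R_t)\prec n$.
\end{lem}

\begin{proof}
The first two derivatives of $\chi_\Lambda*\phi$ are $O(\Lambda^2)$, so this part has variance $O_\prec(n\Lambda^4)$ by Lemma \ref{LemConc}. The function $\phi^\sharp=\phi-\chi_\Lambda*\phi$ is bounded, and $\E[\phi^\sharp(R_t)\phi^\sharp(R_r)]$ is negligible for $t\ne r$ by \eqref{High}. So this part has variance $O(n)$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\section{Proofs of the main results}\label{AppB}

Let $\bar f=n^{-1}\sum_tf_{(t)}$ be the average of the densities given by Lemma \ref{LemDens} for $k=1$. It is bounded in $\cS$. The difference $\E\widehat f_n-\K_h*\bar f$ is negligible in $L^1$ and in $L^2$, and $\mu(\E\widehat f_n)=\mu(\bar f)+O(h)$.

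\subsection{Fluctuations -- Proof of Theorem \ref{ThmFluct}}\label{SecFluct}
We do not compare the statistic with its analogue built on the noise, since the errors $y_t$ may be much larger than $h$. We remove the low frequencies and compute the moments of what remains. The graph count is the usual one for degenerate $U$-statistics (see \cite{JJ}). That a small bandwidth hides weak dependence is known from \cite{NP}; here the role of mixing is played by Lemma \ref{LemDens}.

Choose $\epsilon$ so small that $hn^{2\epsilon}+n^{\epsilon-1/2}=o(\sqrt h)$. Put $\K^\flat=\chi_\Lambda*\K_h$ and $\K^\sharp=\K_h-\K^\flat$. Then
\[
\|\K^\flat\|_\infty\le C\Lambda,\qquad\|\K^\sharp\|_1\le C,\qquad\|\K^\sharp\|_\infty\le C/h .
\]
Split $S=n(\widehat f_n-\E\widehat f_n)$ into $S^\flat+S^\sharp$ accordingly.

\medskip\noindent\emph{Low frequencies.} We have $\|S\|_a^2-\|S^\sharp\|_a^2=\int aS^\flat(S+S^\sharp)$. By Parseval's identity, this is the integral over $|\xi|\le C\Lambda$ of the product of $\cF S^\flat(\xi)$ and $\cF(a(S+S^\sharp))(-\xi)$, divided by $2\pi$. Each factor has the form $\sum_t(\phi(R_t)-\E\phi(R_t))$ with $|\phi|\le C$. By Lemma \ref{LemVar} and the Cauchy-Schwarz inequality,
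\[
\frac hn\,\E\big|\|S\|_a^2-\|S^\sharp\|_a^2\big|=O(hn^{2\epsilon})=o(\sqrt h).
\]
By Lemma \ref{LemDens}, $\E\,\K^\sharp(\cdot-R_t)$ is negligible in $L^2$. So we are left with
\[
\frac hn\sum_{t,r}H(R_t,R_r),\qquad H(x,x')=\int\K^\sharp(z-x)\,\K^\sharp(z-x')\,a(z)\,\dd z .
\]
Let $H_0$ be defined in the same way with $\K_h$ in place of $\K^\sharp$. Then
\begin{equation}\label{HBounds}
|H|\le C/h,\qquad\sup_x\int|H(x,x')|\,\dd x'\le C,\qquad|H-H_0|\le C\Lambda .
\end{equation}

\medskip\noindent\emph{Diagonal terms.} The function $hH_0(x,x)=\int\K^2(w)\,a(x+hw)\,\dd w$ is bounded, and its integral against $\bar f$ is $\mu(\bar f)+O(h)$. By Lemma \ref{LemVar},
\[
\frac hn\sum_tH(R_t,R_t)=\mu(\bar f)+O_\PP(h\Lambda+n^{\epsilon-1/2})=\mu(\E\widehat f_n)+o_\PP(\sqrt h).
\]

\medskip\noindent\emph{Off-diagonal terms.} It remains to show that $U_n=n^{-1}\sqrt h\sum_{t\ne r}H(R_t,R_r)$ converges to $\cN(0,\tau^2)$. Expand $\E U_n^p$. Each term corresponds to a loopless multigraph with $p$ edges, whose $k$ vertices carry distinct time indices.

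If the vertex $i$ has degree one, the product of the factors $H$ has the form $F-\chi_\Lambda*_iF$ with $\|F\|_\infty\le Ch^{-p}$. The term is then negligible by \eqref{High}.

Otherwise all degrees are at least two, so $k\le p$, and the number $c$ of connected components is at most $k/2$. We have $f_{\mathbf t}(x)\le C\prod_i(1+x_i^2)^{-1}$. Use the second bound of \eqref{HBounds} on the $k-c$ edges of a spanning forest, and the first bound on the other edges. The total contribution of the graph is then at most
\[
C\,h^{p/2}n^{-p}\,n^k\,h^{-(p-k+c)}=C\,(nh)^{k-p}\,h^{p/2-c}.
\]
This tends to zero unless $k=p$ and $c=p/2$, that is, unless the graph consists of disjoint double edges. For even $p$ there are $(p-1)!!\,2^{p/2}$ such configurations of ordered edges, and for odd $p$ there are none. In these terms $f_{\mathbf t}$ may be replaced by $f^{\otimes p}$, since the difference is $o(1)\prod_i(1+x_i^2)^{-1}$. By \eqref{HBounds}, each double edge contributes
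\begin{multline*}
h\iint H^2(x,x')f(x)f(x')\,\dd x\,\dd x'\\
=\iint a(z)\,a(z+hw)\Big(\int\K(x)\K(x+w)f(z-hx)\,\dd x\Big)^2\dd w\,\dd z+O(h\Lambda),
\end{multline*}
which tends to $\tau^2/2$ by continuity of translations in $L^1_{\rm loc}$ and dominated convergence. So the moments of $U_n$ converge to those of $\cN(0,\tau^2)$. \qed

\subsection{The mean density}\label{SecMean}
Put $\|\psi\|_*=\sup_\xi(1+\xi^2)|\cF\psi(\xi)|$, a norm which dominates the $L^2$ and $L^\infty$ norms up to constants. We shall use the following fact, for $c_n\ge n^{-C}$. If $\psi$ stays in a bounded subset of $\cS$ and $\sup_\xi(1+|\xi|)^{-6}|\cF\psi(\xi)|\prec c_n$, then
\begin{equation}\label{Interp}
\|\psi\|_*+\|\psi\|_1\prec c_n .
\end{equation}
Indeed, the regions $|\xi|>n^\epsilon$ and $|x|>n^\epsilon$ give negligible contributions.

\begin{lem}\label{LemMean}
Let $\gamma_n=\E\langle\veps,y\rangle/(\sigma^2s)$. Then $\gamma_n$ is bounded, $\gamma_n\to\gamma$ if $s\to\infty$, and
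\begin{gather}
\Big\|\bar f-f-\frac{\gamma_n}m\,g\Big\|_*\prec m^{-3/2}+n^{-1/2},\label{Bias}\\
\widehat\sigma^2=\sigma^2\Big(1-\frac{\gamma_n}m\Big)+O_\prec(n^{-1/2}).\label{Sigma}
\end{gather}
\end{lem}

\begin{proof}
By Lemma \ref{LemDisc},
\[
\langle\veps,y\rangle=\sum_j\overline b_j\beta_j=\sum_j\frac{|b_j|^2}{G_{jj}+\varrho}+O_\prec(s/m).
\]
By Lemma \ref{LemGood}, the summands are uniformly integrable, and their expectations tend to $\sigma^2\gamma$ uniformly in $j\notin\{0,s/2\}$. This proves the claims on $\gamma_n$. Since $\langle\veps,y\rangle=\|y\|^2+\varrho\|\beta\|^2$, we get
\[
\E\|y\|^2=\sigma^2s\gamma_n+O(n^{-10})\qquad\text{and}\qquad\E\|R\|^2=\sigma^2(n-s\gamma_n)+O(n^{-10}).
\]
With Lemma \ref{LemConc}, this gives \eqref{Sigma}.

For \eqref{Bias} we use a leave-one-out expansion, as is customary in regression \cite{Ma}. Let $y_t^\circ$ and $\ell_t$ be the values of $y_t$ and $\partial_ty_t$ when $\veps_t$ is set to zero. They are independent of $\veps_t$. By \eqref{Deriv} and Lemma \ref{LemConc},
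\begin{equation}\label{LOO}
y_t=y_t^\circ+\ell_t\veps_t+O_\prec(m^{-3/2}),\qquad y_t^\circ\prec m^{-1/2},\qquad\ell_t\prec m^{-1}.
\end{equation}
With $\varphi=\cF f$, it follows that, up to errors $O_\prec(m^{-3/2})$,
\[
\E[e^{\ii\xi\veps_t}y_t]=\varphi(\xi)\,\E y_t-\ii\varphi'(\xi)\,\sigma^{-2}\,\E[\veps_ty_t],\qquad\E[e^{\ii\xi\veps_t}y_t^2]=\varphi(\xi)\,\E y_t^2 .
\]
Expanding $e^{-\ii\xi y_t}$ to second order, we obtain
\[
\E e^{\ii\xi R_t}=\varphi(\xi)\Big(1-\ii\xi\,\E y_t-\frac{\xi^2}2\,\E y_t^2\Big)-\xi\varphi'(\xi)\,\frac{\E[\veps_ty_t]}{\sigma^2}+O_\prec\big((1+|\xi|)^3m^{-3/2}\big).
\]
We average over $t$. Summing the recursion for $Y_j$ gives $\sum_tY_j(t)\prec\sqrt n/|1-\omega_j|$ for $j\neq0$, while $\sum_tY_0(t)\prec n^{3/2}$. Hence
\[
\sum_ty_t=\sum_j\beta_j\sum_tY_j(t)\prec\sqrt n .
\]
Since $\cF g=-\xi\varphi'-\sigma^2\xi^2\varphi/2$, \eqref{Bias} follows from \eqref{Interp}.
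\end{proof}

By \eqref{Sigma}, $f_{\widehat\sigma}=f+\frac{\gamma_n}{2m}(xf)'+O_\prec(m^{-2}+n^{-1/2})$ in the norm $\|\cdot\|_*$. As $g-\frac12(xf)'=\check g$, this gives
\begin{equation}\label{BiasScale}
\Big\|\bar f-f_{\widehat\sigma}-\frac{\gamma_n}m\,\check g\Big\|_*\prec m^{-3/2}+n^{-1/2}.
\end{equation}
Note that $\check g\equiv0$ means $xf+\sigma^2f'=0$, which characterizes the $\cN(0,\sigma^2)$ density.

\subsection{Gaussian noise}\label{SecGauss}
In this section $f$ is Gaussian, so that $\E R_t=0$. Put
\[
\sigma_t^2=\E R_t^2,\qquad\bar\sigma^2=\frac1n\sum_t\sigma_t^2,\qquad V_n=\frac{m^2}{n\sigma^4}\sum_t(\sigma_t^2-\bar\sigma^2)^2 .
\]
We have $\sigma^2-\sigma_t^2=2\E[\veps_ty_t]-\E y_t^2\prec1/m$ by \eqref{LOO}. In particular $V_n\prec1$.

\begin{lem}\label{LemMix}
We have $\displaystyle\Big\|\bar f-f_{\widehat\sigma}-\frac{V_n\sigma^4}{8m^2}f^{(4)}\Big\|_*\prec m^{-3}+n^{-1/2}$.
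\end{lem}

\begin{proof}
We use the second-order Poincar\'e inequality of Chatterjee \cite[Thm.~2.2]{Ch}. It states that a $C^2$ function $F$ of a standard Gaussian vector, with a finite fourth moment, is within total variation distance
\[
\frac{2\sqrt5}{\operatorname{Var}F}\,\big(\E\|\nabla F\|^4\big)^{1/4}\big(\E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}
\]
of the Gaussian law with the same mean and variance. By Lemma \ref{LemGrad}, it gives $\E e^{\ii\xi R_t}=e^{-\xi^2\sigma_t^2/2}+O_\prec(n^{-1/2})$ uniformly in $\xi$. A Taylor expansion around $\bar\sigma^2$ yields
\[
\frac1n\sum_te^{-\xi^2\sigma_t^2/2}=e^{-\xi^2\bar\sigma^2/2}+\frac{V_n\sigma^4}{8m^2}\,\xi^4e^{-\xi^2\sigma^2/2}+O_\prec(\xi^6m^{-3}).
\]
Finally $\widehat\sigma^2-\bar\sigma^2\prec n^{-1/2}$ by Lemma \ref{LemConc}, and \eqref{Interp} applies.
\end{proof}

\begin{lem}\label{LemProfile}
If $s\to\infty$, then
\[
\frac1n\sum_{t=1}^n\Big|m\Big(1-\frac{\sigma_t^2}{\sigma^2}\Big)-v\Big(\frac tn\Big)\Big|^2\longrightarrow0 .
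\]
Consequently $\int_0^1v=\gamma$ and $V_n\to V$.
\end{lem}

\begin{proof}
We treat $\E[\veps_ty_t]$ and $\E y_t^2$ separately, writing $u=t/n$.

\emph{The term $\E[\veps_ty_t]$.} By Gaussian integration by parts and \eqref{Deriv},
\[
\sigma^{-2}\,\E[\veps_ty_t]=\E\,\partial_ty_t=\sum_j\E\big[Y_j(t)\,\partial_t\beta_j^d\big]+O_\prec(m^{-2}),
\]
because $Y_j(t)$ does not depend on $\veps_t$. Writing $W$ for $W_j$, a direct differentiation gives
\begin{align*}
(G_{jj}+\varrho)\,Y_j(t)\,\partial_t\beta^d_j={}&|W(t-1)|^2-\beta_j^d\,W(t-1)\sum_{r=t}^{n-1}\overline{W(r)}\\
&+\omega_j^{2t}\,W(t-1)\Big(W(n)-W(t)-\beta_j^d\sum_{r=t}^{n-1}W(r)\Big).
\end{align*}
Multiply by $n/(G_{jj}+\varrho)$. By Lemma \ref{LemGood} all the terms are then uniformly integrable, and \eqref{FCLT} gives their limiting expectations, uniformly in $t$ and in $j\notin\{0,s/2\}$. The limit of the coefficient of $\omega_j^{2t}$ changes sign under $B\mapsto\ii B$, so its expectation is zero. Therefore, uniformly in $t$,
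\begin{equation}\label{First}
\frac m{\sigma^2}\,\E[\veps_ty_t]=\E\Big[\frac1A\Big(|B(u)|^2-\operatorname{Re}\Big\{\vartheta B(u)\int_u^1\overline B\Big\}\Big)\Big]+o(1).
\end{equation}

\emph{The term $\E y_t^2$.} We freeze $W_j$ at the beginning of each cycle. For $is<t\le(i+1)s$, let $Y_j^c(t)=\omega_j^tW_j(is)$ and $Z^c=(Y_j^c(t))$. Put
\[
b_j^c=\sum_t\overline{Y_j^c(t)}\,\veps_t,\qquad G_j^c=\sum_t|Y_j^c(t)|^2,\qquad\beta_j^c=\frac{b_j^c}{G_j^c+\varrho},\qquad y^c=Z^c\beta^c .
\]
We have $Y_j(t)-Y_j^c(t)\prec\sqrt s$. Hence $G_{jj}-G_j^c\prec n^2/\sqrt m$ and, by Burkholder's inequality, $b_j-b_j^c\prec n/\sqrt m$. So
\[
|\beta^d-\beta^c|_\infty\prec\frac1{n\sqrt m}\qquad\text{and}\qquad\|Z(\beta^d-\beta^c)\|\prec\sqrt{s/m}.
\]
On each cycle, $(Z-Z^c)\beta^c$ is the truncated convolution of the noise of that cycle with one period of the filter $\Pi\beta^c$. The former satisfies $[\,\cdot\,]\prec\sqrt s$, and the latter has norm $\sqrt s\|\beta^c\|\prec s/n$. Summing over the $m$ cycles gives $\|(Z-Z^c)\beta^c\|^2\prec ms^3/n^2=s/m$. With \eqref{Deriv}, we conclude that $\|y-y^c\|\prec\sqrt{s/m}$, and therefore
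\begin{equation}\label{Freeze}
\frac1n\sum_t\big|m\,\E y_t^2-m\,\E(y_t^c)^2\big|\prec m^{-1/2}.
\end{equation}

Now rotate the noise by one step inside every cycle. This preserves its law, multiplies every $W_j(is)$ by $\overline\omega_j$, leaves $\beta^c$ unchanged, and rotates $y^c$ inside every cycle. So $\E(y_t^c)^2$ is constant on each cycle. By Parseval's identity over one cycle and Lemma \ref{LemGood}, uniformly in $t$,
\begin{equation}\label{Second}
\begin{aligned}
m\,\E(y_t^c)^2=m\sum_j\E|\beta_j^cW_j(is)|^2&=m\sum_j\E|\beta_j^dW_j(t-1)|^2+O_\prec(m^{-1/2})\\
&=\sigma^2\,\E|\vartheta B(u)|^2+o(1).
\end{aligned}
\end{equation}
Each summand in \eqref{Freeze} is $O_\prec(1)$, so the average of their squares also tends to zero. Together with \eqref{First} and \eqref{Second}, this proves the first claim. The others follow because $m(1-\bar\sigma^2/\sigma^2)=\gamma_n+o(1)\to\gamma$.
\end{proof}

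\subsection{Proof of Theorems \ref{ThmKnown} and \ref{ThmScale}}\label{SecEnd}
Let $f^\dagger$ be $f$ or $f_{\widehat\sigma}$, let $T=nh\|\widehat f_n-\K_h*f^\dagger\|_a^2$, and put $\psi=\bar f-f^\dagger$. By \eqref{Bias}, \eqref{BiasScale} and Lemma \ref{LemMix},
\begin{equation}\label{Psi}
\|\psi-c_n\delta_ng_0\|_*\prec\delta_nm^{-1/2}+n^{-1/2},
\end{equation}
where, for the three assertions respectively, $(c_n,\delta_n,g_0)$ equals
\[
(\gamma_n,\ m^{-1},\ g),\qquad(\gamma_n,\ m^{-1},\ \check g),\qquad(V_n,\ m^{-2},\ \sigma^4f^{(4)}/8).
\]
Let $\lambda=n\sqrt h\,\delta_n^2$, which is $\lambda_n$ in the first two cases and $\lambda_n^*$ in the third. Expanding the square gives
\begin{multline*}
\frac{T-\mu(f^\dagger)}{\sqrt h}=\cZ_n+n\sqrt h\,\|\K_h*\psi\|_a^2\\
+2n\sqrt h\int a\,(\widehat f_n-\E\widehat f_n)(\K_h*\psi)+\frac{\mu(\bar f)-\mu(f^\dagger)}{\sqrt h}+o_\PP(1).
\end{multline*}

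\emph{The square.} By \eqref{Psi},
\[
(n\sqrt h)^{1/2}\|\K_h*\psi\|_a=\sqrt\lambda\,c_n\big(\|g_0\|_a+o(1)\big)+O_\prec\big(\sqrt\lambda\,m^{-1/2}+h^{1/4}\big).
\]
Along a subsequence where $s\to\infty$, $c_n$ tends to $c$, with $c=\gamma$ in the first two cases and $c=V$ in the third. Along a subsequence where $s$ is bounded, $\lambda=O(1/n)$ and $c_n\prec1$. In both situations the second term is $\lambda c^2\|g_0\|_a^2+o_\PP(1+\lambda)$.

\emph{The cross term.} By Parseval's identity, the integral is bounded by
\[
\|\psi\|_*\int\frac{\big|\cF\big(a(\widehat f_n-\E\widehat f_n)\big)(\xi)\big|}{1+\xi^2}\,\dd\xi .
\]
The last integral has expectation $O_\prec(n^{-1/2})$ by Lemma \ref{LemVar}, and $\|\psi\|_*\prec\delta_n+n^{-1/2}$. So for every $\epsilon>0$ the third term is $O_\PP\big(n^\epsilon(h^{1/4}\sqrt\lambda+\sqrt h)\big)$, which is $o_\PP(1+\lambda)$ for small $\epsilon$.

\emph{The centering.} The fourth term vanishes if $a$ is constant. Otherwise, by \eqref{Interp}, it is bounded by
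\[
\frac{C\|\psi\|_1}{\sqrt h}\prec\frac{\sqrt\lambda}{(nh^{3/2})^{1/2}}+\frac1{\sqrt{nh}},
\]
which is $o_\PP(1+\lambda)$ because $\kappa<2/3$. This proves both theorems.

In the setting of Remark \ref{RemUns}, the function $\K_h*\psi$ is replaced by $\K_h*\psi+(\K_h*f^\dagger-f^\dagger)$. The added term is $O_\PP(h^2)$ in the norm $\|\cdot\|_*$, and $nh^{9/2}\to0$, so the same estimates apply. \qed

\subsection{Proof of formula \eqref{Gamma}}\label{SecGamma}
By It\^o's formula, $\operatorname{Re}(A\vartheta)=(|B(1)|^2-1)/2$. Given the path of $|B|$, the L\'evy area $\operatorname{Im}(A\vartheta)$ is $\cN(0,A/2)$. Thus
\[
\gamma=\frac12+\frac14\,\E\,\frac{(|B(1)|^2-1)^2}A .
\]
L\'evy's formula \cite[Ch.~XI]{RY} reads $\E\,e^{\alpha|B(1)|^2-\rho^2A}=(\cosh\rho-\alpha\rho^{-1}\sinh\rho)^{-1}$ for $\alpha<1$. Differentiating it in $\alpha$ at $0$ gives
\[
\E\big[(|B(1)|^2-1)^2e^{-\rho^2A}\big]=\frac1{\cosh\rho}\Big(1-\frac{2\tanh\rho}\rho+\frac{2\tanh^2\rho}{\rho^2}\Big).
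\]
We integrate against $2\rho\,\dd\rho$ on $(0,\infty)$, and use $\int_0^\infty\rho/\cosh\rho\,\dd\rho=2\mathsf G$ and $\int_0^\infty\tanh\rho/\cosh\rho\,\dd\rho=1$. \qed

\end{document}
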